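# Sparse-group Quantile Regression at the Minimax Signal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact selection in high-dimensional quantile regression with $p$ covariates in $J$ groups of size at most $d$, of which at most $s$ are active. Lv and Wang (2026) give a recovery guarantee when the smallest active group norm satisfies $n\vartheta_{\min}^2\gg sd\log p$, assuming incoherence and a good initial set. We give a polynomial-time procedure that needs neither assumption. Under a sparse eigenvalue condition and a growth condition, it recovers the active groups when
$$n\vartheta_{\min}^2\gtrsim \log J+r\log\Big(1+\frac{\sqrt{d\log J}}{r}\Big)+\frac{(sd)^2}{n},$$
where $r$ is the unknown largest number of nonzero coefficients in a group. The first two terms are necessary for every design considered with equal group sizes. For large dense groups they are of order $\sqrt{d\log J}$, so a group can be selected although its coefficients are too weak to be estimated. A second stage recovers the individual variables. Whenever the term $(sd)^2/n$ is negligible, both stages are minimax optimal up to constants. The errors may be heteroscedastic and need no moments.

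## 1 Introduction

When genes are arranged in pathways, or image coefficients in blocks, an analyst wants to know which groups affect the response and which of their members are responsible. The first question can be much easier than the second, because many individually invisible effects may add up to a visible group effect.

For least squares, the sparse-group Lasso of Simon et al. (2013) addresses both questions, and Cai et al. (2022) determined its estimation rate. Liu et al. (2025) obtained optimal conditions for recovering both levels at once under sub-Gaussian noise. With $r$ nonzero coefficients per group, their group condition is $n\vartheta_{\min}^2\gtrsim\log J+r\log(sd)$. If only the groups are wanted, less signal can suffice. In the Gaussian sequence model the threshold has order $\log J+\sqrt{d\log J}$ (Butucea et al., 2023). That result uses independent chi-square statistics with a known null distribution.

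For quantile regression (QR), Belloni and Chernozhukov (2011) and Tan et al. (2022) treat individual sparsity. Kato (2011), Ciuperca (2019) and Kou et al. (2026) study group and sparse-group penalties. The work closest to ours is Lv and Wang (2026), who combine a smoothed loss with $\ell_{2,0}$ and $\ell_0$ penalties. Their Theorem 2 asserts group recovery when $n\vartheta_{\min}^2\gg sd\log p$. Their Theorem 4 asserts variable recovery when, in addition, $n\beta_{\min}^2\gg r_{\max}\log p$, where $r_{\max}$ bounds the total number of active variables. Both assume nearly orthogonal groups and an initial set that omits little signal.

All guarantees for group selection in QR that we know require the active groups to be estimable. There are two obstacles to going below that level. The null mean of a squared group statistic depends on unknown error densities. Also, with correlated covariates, a weak group can be hidden by other groups that are themselves too weak to estimate. Our contributions are as follows.

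- We give a polynomial-time algorithm that recovers the groups below the estimation level (Theorem 1). It adapts to the within-group sparsity and uses no bandwidth or density estimate. When $(sd)^2/n$ is negligible, the required squared signal is smaller than that of Lv and Wang by a factor of order at least $s\sqrt d$.
- We prove a matching lower bound, with no logarithmic gap, for each design separately (Theorem 2).
- We recover both levels when $n\vartheta_{\min}^2\gtrsim\log J$ and $n\beta_{\min}^2\gtrsim\log(sd)+(sd)^2/n$. Both logarithms are necessary (Theorems 3 and 4).

Several ingredients have precedents. The form of the threshold comes from sparse Gaussian testing (Collier et al., 2017; Liu et al., 2021). Chen and Qin (2010) use products of independent observations to remove an unknown trace. Our statistic builds on the support detection step of Huang et al. (2018), and our search uses forward–backward steps (Zhang, 2011) with decreasing thresholds (Ndaoud, 2020). Gradient steps on growing batches appear in Friedlander and Schmidt (2012). The main new step is a bound for cross-product QR statistics that is uniform over candidate models and tightens as the candidate approaches the truth (Lemma 4). It allows every iteration to reuse the same data.

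## 2 Methodology

### 2.1 Model Set-up and Notation

We observe
$$y_i=x_i^{\mathrm T}\theta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $\theta^*=(\alpha^*,\beta^{*\mathrm T})^{\mathrm T}$ and $x_i=(1,x_{i1},\dots,x_{ip})^{\mathrm T}$. The design is fixed; a random design is handled by conditioning. The errors are independent, with distribution functions $F_i$ satisfying $F_i(0)=\tau$. Put $f_i=F_i'(0)$ and $H=n^{-1}\sum_i f_ix_ix_i^{\mathrm T}$.

The groups $\mathcal G_1,\dots,\mathcal G_J$ partition $\{1,\dots,p\}$, and $d$ is their largest size. The intercept forms $\mathcal G_0=\{0\}$. For $S\subseteq\{1,\dots,J\}$, let $\mathcal G_S=\bigcup_{j\in S}\mathcal G_j$ and $\bar S=\{0\}\cup\mathcal G_S$. For a coordinate set $Q$, the vector $v_Q$ agrees with $v$ on $Q$ and vanishes elsewhere. For a set of groups we write $v_S=v_{\mathcal G_S}$. A vector is *$K$-sparse* if it is supported on some $\bar S$ with $|S|\le K$. We write $\|\cdot\|$ for the Euclidean or operator norm, and
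$$\|v\|_{2,1}=\sum_{j=0}^J\|v_{\mathcal G_j}\|,\qquad |v|_4=\Big\{n^{-1}\sum_i(x_i^{\mathrm T}v)^4\Big\}^{1/4}.$$

Let $S^*$ and $\mathcal A^*$ be the active groups and variables. Define
$$\mathcal A_B=\mathcal A^*\cap\mathcal G_B,\quad r_j=|\mathcal A^*\cap\mathcal G_j|,\quad \vartheta_{\min}=\min_{j\in S^*}\|\beta^*_{\mathcal G_j}\|,\quad \beta_{\min}=\min_{k\in\mathcal A^*}|\beta_k^*|.$$
We are given an integer $s$ with $\max(1,|S^*|)\le s\le J$ and a failure probability $\delta\in(0,1/2)$. Put $t=\log(2J/\delta)$.

A known number $M\ge1$ bounds the regularity constants below. The constants $A_0,N,K_0,A$ of the algorithm depend only on $M$. We set $K=K_0s$ and $\eta=1/(2M^2)$.

### 2.2 Cross-product Statistics for Group-wise Sparsity

For a candidate set $S$, let $\theta(S)$ minimize $(\theta-\theta^*)^{\mathrm T}H(\theta-\theta^*)$ over vectors supported on $\bar S$. Define
$$\phi(S)=\theta(S)-\theta^*,\qquad \Phi(S)=\phi(S)^{\mathrm T}H\phi(S),$$
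$$z(S)=\theta(S)-\eta H\phi(S),\qquad m(S)=\|\beta^*_{S^*\setminus S}\|.$$
We omit the argument $S$ when it is clear.

**Proposition 1.** *Suppose that $M^{-2}\|v\|^2\le v^{\mathrm T}Hv\le M^2\|v\|^2$ for all $K$-sparse $v$, and that $|S\cup S^*\cup B|\le K$. Then:*

1. *$m^2\le\|\phi\|^2\le M^2\Phi\le M^4m^2$ and $\|(z-\theta^*)_B\|\le\|\phi\|$;*
2. *if $B\cap S=\varnothing$, then $\Phi(S\cup B)\le\Phi(S)-\|z_B\|^2$;*
3. *$\|z_{\mathcal A^*\setminus\mathcal G_S}\|^2\ge\Phi/(4M^6)$.*

Thus the omitted variables are collectively visible in $z(S)$, and adding visible groups reduces $\Phi$. We now construct three estimates of $z(S)$ that are independent given a pilot estimate.

Let $T=\lceil8M^4\log n\rceil$. Assign each observation independently to at most one batch. It goes to the pilot batch $I_*$ with probability $1/2$. For $a=1,2,3$ and $b=0,\dots,T$, it goes to $I_{a,b}$ with probability $1/\{10(b+1)^2\}$. These probabilities sum to less than one. For a batch $I$ with assignment probability $\pi$, put
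$$g_I(\theta)=\frac1{n\pi}\sum_{i\in I}x_i\{\mathbb I(y_i\le x_i^{\mathrm T}\theta)-\tau\}.$$
With $\rho_\tau(w)=w\{\tau-\mathbb I(w<0)\}$, the pilot is
$$\tilde\theta\in\arg\min_\theta\ \frac2n\sum_{i\in I_*}\rho_\tau(y_i-x_i^{\mathrm T}\theta)+\lambda_P\|\theta\|_{2,1},\qquad\lambda_P=A_0\sqrt{\frac{d+t}n}.\tag{1}$$
For each $S$ and each stream $a=1,2,3$, compute
$$\theta_T=\tilde\theta_{\bar S},\qquad\theta_{b-1}=\theta_b-\eta\,[g_{I_{a,b}}(\theta_b)]_{\bar S}\quad(b=T,\dots,1),\qquad Z^{(a)}(S)=\theta_0-\eta\,g_{I_{a,0}}(\theta_0).\tag{2}$$

Let $L=\lceil\frac12\log_2(1+d/t)\rceil$. For each integer level $\ell\in[-L,L]$, put $\ell_+=\max(\ell,0)$ and
$$\gamma_\ell=t+|\ell|+2^{-\ell}\sqrt{dt}+\frac{(sd)^2}n,\qquad\lambda_\ell=\frac{A\gamma_\ell}n,\qquad\zeta_\ell=\sqrt{\frac{A_0\ell_+}n}.$$
The group statistics and the set of groups that pass are
$$\Delta_{j\ell}(S)=\sum_{k\in\mathcal G_j}Z_k^{(2)}(S)Z_k^{(3)}(S)\,\mathbb I\{|Z_k^{(1)}(S)|\ge\zeta_\ell\},\qquad P_\ell(S)=\{1\le j\le J:\Delta_{j\ell}(S)>\lambda_\ell\}.$$
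The first stream chooses coordinates, and the other two estimate the squared signal on them.

**Algorithm 1 (group selection).**

1. Compute (1). Initialize $S$ as the set $S^0$ of the $s$ groups $j\ge1$ with the largest $\|\tilde\theta_{\mathcal G_j}\|$.
2. For $\ell=-L,\dots,L$:
   - Perform $\lceil\log_2K\rceil$ sweeps. A sweep consists of $N$ forward steps $S\leftarrow S\cup P_\ell(S)$, followed by one backward step $S\leftarrow S\cap P_\ell(S)$.
   - Stop if $S\subseteq P_\ell(S)$ and $P_{\ell'}(S)\subseteq S$ for every level $\ell'$.
3. Output $\hat S=S$.

### 2.3 Theoretical results of Algorithm 1

We use the following conditions. The numbers $c_x,\Lambda\ge1$ may grow with $n$.

- **(A1)** $|x_{ik}|\le c_x$ and $n^{-1}\sum_ix_{ik}^4\le M$ for all $i,k$.
- **(A2)** $M^{-1}\le f_i\le M$ and $|F_i(w)-\tau-f_iw|\le Mw^2$ for all $i$ and $w$.
- **(A3)** Every $K$-sparse $v$ satisfies $M^{-1}\|v\|^2\le n^{-1}\sum_i(x_i^{\mathrm T}v)^2\le M\|v\|^2$ and $|v|_4^2\le\Lambda\|v\|^2$.
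- **(A4)** $n\ge3$ and $\{c_x^2s^2d\log(2p/\delta)+\Lambda^2s(d+t)\}\log^5n\le c_0n$.

We compare these with Conditions (C1)–(C8) of Lv and Wang. Conditions (A1) and (A2) follow from their (C1) and (C3). The eigenvalue bounds in (A3) are their (C4) at order $K_0s$ instead of $2s$. For centred covariates these bounds follow from their (C4) and (C5), by block diagonal dominance. They allow any fixed condition number.

The last part of (A3) always holds with $\Lambda^2=2Mc_x^2Kd$. Hence, for bounded covariates, (A4) holds whenever
$$s^2d\{d+\log(2p/\delta)\}\log^5n\le cn\tag{3}$$
for a small constant $c$. If $p$ is polynomial in $n$ and $\delta=1/J$, their (C1), (C7) and (C8) imply (A4) whenever $\Lambda=O(1)$ or $d\le n^{1/5}$. They do not imply it in general; see Remark 2.

Define
$$\psi(r,t)=t+r\log\big(1+\sqrt{dt}/r\big)\le t+\sqrt{dt}.$$

**Theorem 1.** *There are positive constants $A_0,N,K_0,A,c_0,C_0$, depending only on $M$, with the following property. Assume (A1)–(A4), and suppose that for some integer $\ell\ge0$, unknown to the algorithm,*
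$$n\|\beta^*_{\mathcal G_j}\|^2\ge C_0\Big\{t+2^{-\ell}\sqrt{dt}+\ell r_j+\frac{(sd)^2}n\Big\}\quad\text{for all }j\in S^*.\tag{4}$$
*Then $\mathbb P(\hat S=S^*)\ge1-3\delta/4$. In particular, with $r=\max_jr_j$, the conclusion holds if*
$$n\vartheta_{\min}^2\ge4C_0\{\psi(r,t)+(sd)^2/n\}.\tag{5}$$

**Theorem 2.** *Let all groups have size $d$, and let $J\ge32$, $s\le J/2$ and $1\le r\le d$. Take any design satisfying (A3), and normal errors with variance one and $\tau$th quantile zero. Suppose that $n\vartheta^2\le\psi(r,\log J)/(5M)$. Then every estimator of $S^*$ fails with probability at least $1/2$ for some $\beta^*$ with $|S^*|=s$, $\max_jr_j\le r$ and $\vartheta_{\min}\ge\vartheta$.*

**Remark 1.** Take $\delta$ fixed or equal to $1/J$. The two theorems identify the minimax order of $n\vartheta_{\min}^2$ as $\psi(r,\log J)$ whenever $(sd)^2\lesssim n\psi(r,\log J)$. This includes the whole range (3). Gaussian linear regression is a special case of our model. In that range, Theorem 1 therefore also lowers the group requirement $\log J+r\log(sd)$ of Liu et al. (2025), and it places no lower bound on individual coefficients. Their results allow smaller samples, and their necessity claim concerns recovery of both levels together.

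**Remark 2.** Theorem 2 of Lv and Wang also needs some restriction beyond its stated conditions when the groups are large. Section S.7 gives an orthogonal fixed design with entries $\pm1$ and $d=n^{3/5}$ that satisfies (C1)–(C8). For this design their information criterion rejects the true model with probability tending to one.

### 2.4 Thresholding for Within-group Sparsity

Once the groups are known, at most $sd$ coordinates remain to be tested. Put $\Gamma=\log(2sd/\delta)+(sd)^2/n$.

**Algorithm 2 (sparse-group selection).** Run Algorithm 1. Output $\hat S$ and
$$\hat{\mathcal A}=\{k\in\mathcal G_{\hat S}:n|Z_k^{(1)}(\hat S)|^2>A\Gamma\}.$$

### 2.5 Theoretical results of Algorithm 2

**Theorem 3.** *Assume (A1)–(A4). There is a constant $C_0'$, depending only on $M$, such that if $n\vartheta_{\min}^2\ge C_0't$ and $n\beta_{\min}^2\ge C_0'\Gamma$, then*
$$\mathbb P(\hat S=S^*,\ \hat{\mathcal A}=\mathcal A^*)\ge1-\delta.$$

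**Theorem 4.** *Take the design and errors of Theorem 2, with $J\ge32$, $s\le J/2$ and $s(d-1)\ge16$. Let $0<\mu\le\vartheta$, and suppose that $n\vartheta^2\le\log J/(5M)$ or $n\mu^2\le\log(sd)/(5M)$. Then every estimator of $\mathcal A^*$ fails with probability at least $1/2$ for some $\beta^*$ with $|S^*|=s$, $\vartheta_{\min}\ge\vartheta$ and $\beta_{\min}\ge\mu$.*

**Remark 3.** Problem (1) is a second-order cone program. One evaluation of (2) reads each observation at most once and costs $O(np)$ operations. After the pilot, Algorithm 2 therefore costs $O\{np\log(2s)\log(2d)\}$ operations.

## 3 Concluding Remarks

In the range (3), group selection in quantile regression needs the same order of signal as in a Gaussian sequence model. This holds in polynomial time, with correlated covariates and unknown, unequal error densities.

The term $(sd)^2/n$ comes from the curvature of the functions $F_i$. We do not claim that this term, or (A4), is optimal. The algorithm takes $M$ as an input, and we have neither optimized its constants nor studied it numerically. For very unequal groups, it would be of interest to replace $d$ in (4) by the size of group $j$.

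## Supplementary Material: Proofs

### S.1 Conventions and standard tools

Constants are chosen in the order $A_0,\ N,\ \varepsilon,\ K_0,\ A,\ c_0$. Here $\varepsilon\le1/(2M^2)$ and $c_0$ are small, the others are large, and $K_0$ is a multiple of 3. The constant $A_0$ is fixed as a function of $M$ in Lemmas 2 and 4. Generic constants $c,C$ depend only on $M$ and $A_0$, and not on the later choices.

A random vector $W$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{v^{\mathrm T}W}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We use four known results.

**(F1) Talagrand's comparison inequality** (Vershynin, 2018, Sections 8.5–8.6). Let $W\in\mathbb R^D$ be $\sigma$-sub-Gaussian, let $G$ be standard normal, and let $|\cdot|\le\kappa\|\cdot\|$ be a seminorm. For $u\ge1$, with probability at least $1-e^{-u}$,
$$|W|\le C\sigma(\mathbb E|G|+\kappa\sqrt u).$$
For the Euclidean norm this gives $\|W\|\le C\sigma\sqrt{D+u}$.

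**(F2) Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). For independent centred symmetric $D\times D$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le v$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>x\Big)\le2D\exp\{-x^2/(2v+2Rx/3)\}.$$

**(F3) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\varphi_i$ be independent random 1-Lipschitz functions vanishing at zero, and let $\sigma_i$ be independent random signs. For $k\ge1$, with suprema over any bounded set,
$$\Big\|\sup_v\Big|\sum_i\{\varphi_i(x_i^{\mathrm T}v)-\mathbb E\varphi_i(x_i^{\mathrm T}v)\}\Big|\Big\|_{L^k}\le4\Big\|\sup_v\Big|\sum_i\sigma_ix_i^{\mathrm T}v\Big|\Big\|_{L^k}.$$

**(F4) Fano's inequality.** Suppose that $J'\ge16$ distributions each have Kullback–Leibler divergence at most $\frac14\log J'$ from a common distribution. Then every test among them has average error at least $1/2$.

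We also need these properties of the levels:
$$d+t\le\gamma_{-L}\le C(d+t),\qquad2^{-L}\sqrt{dt}\le t,\qquad\gamma_{\ell+1}\ge\gamma_\ell/2,\qquad\gamma_{\ell'}\le4\gamma_\ell\quad(\ell'\ge\ell).\tag{6}$$
The first uses $L\le d$ and $s^2d\le n$. The last uses $|\ell'|-|\ell|\le L-\ell\le2^{L-\ell}\le3\cdot2^{-\ell}\sqrt{dt}$.

### S.2 Proof of Proposition 1

Outside $\bar S$ we have $\phi=-\theta^*$, so $m\le\|\phi\|$. Comparing $\theta(S)$ with $\theta^*_{\bar S}$ gives $\Phi\le M^2m^2$. Also $z-\theta^*=(I-\eta H)\phi$. The eigenvalue bounds now give part 1.

The normal equations are $(H\phi)_{\bar S}=0$, and $z=-\eta H\phi$ outside $\bar S$. Using $\theta(S)+z_B$ as a candidate gives
$$\Phi(S\cup B)\le\Phi-2\eta^{-1}\|z_B\|^2+M^2\|z_B\|^2,$$
which proves part 2. Finally,
$$\eta\Phi=z^{\mathrm T}\theta^*_{\mathcal A^*\setminus\mathcal G_S}\le M\sqrt\Phi\,\|z_{\mathcal A^*\setminus\mathcal G_S}\|,$$
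which proves part 3. ∎

Conditions (A2) and (A3) imply the hypothesis of the proposition.

### S.3 The batches and the pilot

For a batch $I$ with probability $\pi$, let $H_I=(n\pi)^{-1}\sum_{i\in I}f_ix_ix_i^{\mathrm T}$.

**Lemma 1.** *With probability at least $1-\delta/4$, we have $\|(H_I-H)_{\bar U\bar U}\|\le\varepsilon$ for all batches $I$ and all $|U|\le K$.*

*Proof.* Apply (F2) to the matrices $\{\mathbb I(i\in I)-\pi\}f_ix_{i\bar U}x_{i\bar U}^{\mathrm T}/(n\pi)$, with $R=2Mc_x^2Kd/(n\pi)$ and $v=M^2R$. Since $\pi\ge c/\log^2n$, the failure probability is at most
$$4Kd\exp\{-c\varepsilon^2n/(c_x^2Kd\log^2n)\}.$$
There are at most $(3T+4)(2J)^K$ pairs $(I,U)$. A union bound and (A4) finish the proof. ∎

From now on we condition on a split with this property. For $K$-sparse $v$, we then have $(n\pi)^{-1}\sum_{i\in I}(x_i^{\mathrm T}v)^2\le C\|v\|^2$. For $|U|\le K$,
$$\|(I-\eta H_I)_{\bar U\bar U}\|\le1-1/(4M^4).\tag{7}$$
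For fixed $\theta$, put $\xi_I=g_I-\mathbb Eg_I$ and write
$$g_I(\theta)=H_I(\theta-\theta^*)+D_I(\theta)+\xi_I(\theta).$$
Hoeffding's lemma, (A2) and the Cauchy–Schwarz inequality give, for $|U|\le K$,
$$[\xi_I(\theta)]_{\bar U}\text{ is }C(n\pi)^{-1/2}\text{-sub-Gaussian},\qquad\|[D_I(\theta)]_{\bar U}\|\le C\pi^{-1/2}|\theta-\theta^*|_4^2.\tag{8}$$

The next lemma follows the arguments of Belloni and Chernozhukov (2011) and Kato (2011). We prove it under our conditions.

**Lemma 2.** *With probability at least $1-\delta/4$, we have $\|\tilde\theta-\theta^*\|^2+m(S^0)^2\le Cs(d+t)/n$.*

*Proof.* The vector $g_{I_*}(\theta^*)$ is a centred subgradient of the loss in (1) at $\theta^*$. By (8) and (F1), for $A_0$ large all its blocks have norm at most $\lambda_P/2$, with probability at least $1-\delta/8$. On this event, convexity shows that $v=\tilde\theta-\theta^*$ satisfies $\|v\|_{2,1}\le4\|v_{\bar S^*}\|_{2,1}$. Hence $v$ lies in the cone
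$$\mathcal K=\{v:\|v\|_{2,1}\le6\sqrt s\,\|v\|\}.$$

For any $v\in\mathcal K$, sort its blocks by decreasing norm and split it into consecutive pieces $v^0,v^1,\dots$ of $K$ blocks each. Then
$$\sum_{i\ge1}\|v^i\|\le\|v\|_{2,1}/\sqrt K\le6K_0^{-1/2}\|v\|.$$
For $K_0$ large, the triangle inequality gives $c\|v\|^2\le v^{\mathrm T}H_{I_*}v\le C\|v\|^2$ and $|v|_4^2\le4\Lambda\|v\|^2$.

Let $\mathcal D(v)$ be the loss at $\theta^*+v$ minus the loss at $\theta^*$. By (A2) and the Cauchy–Schwarz inequality, for $v\in\mathcal K$,
$$\mathbb E\mathcal D(v)=\frac2n\sum_{i\in I_*}\int_0^{x_i^{\mathrm T}v}\{F_i(w)-\tau\}\,dw\ge c\|v\|^2-C\Lambda\|v\|^3.$$
Consider the supremum of $|\mathcal D-\mathbb E\mathcal D|$ over $\mathcal K\cap\{\|v\|=\varrho_0\}$. By (F3) and (F1), its $L^{3t}$ norm is at most
$$C\sqrt s\,\varrho_0\,\Big\|\max_{0\le j\le J}\Big\|\frac2n\sum_{i\in I_*}\sigma_ix_{i\mathcal G_j}\Big\|\,\Big\|_{L^{3t}}\le C\sqrt s\,\varrho_0\lambda_P.$$
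Markov's inequality gives the same bound for the supremum itself, up to a factor $e$, except with probability $e^{-3t}\le\delta/8$.

On this part of the sphere, the penalized objective therefore exceeds its value at $\theta^*$ by at least
$$c\varrho_0^2-C\Lambda\varrho_0^3-C\sqrt s\lambda_P\varrho_0.$$
By (A4), this is positive when $\varrho_0$ is a large constant multiple of $\sqrt s\lambda_P$. Convexity yields $\|\tilde\theta-\theta^*\|\le\varrho_0$.

Finally, $|S^0\setminus S^*|\ge|S^*\setminus S^0|$, so $\|\tilde\theta_{S^*\setminus S^0}\|\le\|\tilde\theta_{S^0\setminus S^*}\|\le\varrho_0$. Thus $m(S^0)\le2\varrho_0$. ∎

We also condition on pilot data satisfying Lemma 2. The three streams are then independent.

### S.4 Uniform control of the statistics

Call $S$ *admissible* if $|S|\le K/3$ and $m(S)^2\le K\lambda_{-L}$. This property does not depend on the data.

**Lemma 3.** *Fix an admissible $S$, a set $B$ with $|B|\le K/3$, and $1\le u\le8K(d+t)$. Then*
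$$Z^{(a)}(S)_B=z_B+W^{(a)}+R^{(a)},$$
*where $W^{(a)}$ and $R^{(a)}$ are supported on $\mathcal G_B$ and depend only on stream $a$. The vector $W^{(a)}$ is $\sigma$-sub-Gaussian, where $n\sigma^2$ depends only on $M$. Moreover,*
$$\mathbb P(\|R^{(a)}\|>\varrho)\le e^{-u},\qquad\varrho=C\big(\varepsilon m+Kd/n+\sqrt{u/n}\big).$$

*Proof.* Write $H_b,D_b,\xi_b$ for the terms of batch $I_{a,b}$ evaluated at $\theta_b$. Decompose $\theta_b-\theta(S)=W_b+R_b$, where $W_T=0$, $R_T=\tilde\theta_{\bar S}-\theta(S)$, and
$$W_{b-1}=[(I-\eta H_b)W_b-\eta\xi_b]_{\bar S},$$
$$R_{b-1}=[(I-\eta H_b)R_b-\eta(H_b-H)\phi-\eta D_b]_{\bar S}.$$
Here we used $(H\phi)_{\bar S}=0$. The last step of (2) gives the asserted decomposition with
$$W^{(a)}=[(I-\eta H_0)W_0-\eta\xi_0]_B,\qquad R^{(a)}=[(I-\eta H_0)R_0-\eta(H_0-H)\phi-\eta D_0]_B.$$

*The noise.* The iterate $\theta_b$ is independent of the responses in $I_{a,b}$, so (8) holds conditionally on the batches already used. The matrices $H_b$ are fixed. Put $q=1-1/(8M^4)$. By (7) and successive conditioning, $W_b$ is sub-Gaussian with squared parameter at most
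$$\frac Cn\sum_{i>b}q^{2(i-b-1)}(i+1)^2\le\frac{C(b+1)^2}n.$$
One more conditioning step proves the claim about $W^{(a)}$.

For a standard normal vector $G$ on $\bar S$, (A1) gives $\mathbb E|G|_4^4\le3M|\bar S|^2$. Apply (F1) with $u+b+1$ in place of $u$, and sum over $b$. With probability at least $1-e^{-u}$,
$$|W_b|_4^2\le C(b+1)^3(Kd+\Lambda u)/n\quad\text{for all }b.$$
We work on this event.

*The remainder.* Put $w=(Kd+\Lambda u)/n+\Lambda m^2$. Since $\theta_b-\theta^*=\phi+W_b+R_b$, (8) bounds the norm of $D_b$ on $\bar S\cup\mathcal G_B$ by
$$C(b+1)^4w+C(b+1)\Lambda\|R_b\|^2.$$
Suppose that $(T+1)\Lambda\|R_i\|\le c_1$ for all $i>b$, where $c_1$ is a small constant depending on $M$. Then (7) gives, for these $i$,
$$\|R_{i-1}\|\le q\|R_i\|+C\varepsilon m+C(i+1)^4w.$$
It follows that
$$\|R_b\|\le q^{T-b}\|R_T\|+C\varepsilon m+C(b+1)^4w.\tag{9}$$

By Lemma 2, admissibility, (6) and (A4), each of $\Lambda^2\|R_T\|^2$, $\Lambda^2m^2$ and $\Lambda w$ is at most $CK_0Ac_0/\log^5n$. For $c_0$ small, the right side of (9) is therefore at most $c_1/\{(T+1)\Lambda\}$. Downward induction from $b=T$ proves (9) for all $b$.

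Since $q^T\le1/n$ and $\|R_T\|\le1$, we obtain $\|R_0\|\le C(\varepsilon m+w)$. The bound on $D_0$ then gives $\|R^{(a)}\|\le C(\varepsilon m+w)$. Finally, $\Lambda m\le\varepsilon$ and $\Lambda\sqrt{u/n}\le1$ for $c_0$ small. Hence $w\le Kd/n+\sqrt{u/n}+\varepsilon m$. ∎

**Lemma 4.** *With probability at least $1-\delta/4$, the following bounds hold for all admissible $S$, all $B$ with $|B|\le K/3$, and all levels $\ell$. With $\nu=|B|+|S\triangle S^*|$,*
$$\sum_{j\in B}\Delta_{j\ell}(S)\le2\|z_B\|^2+\varepsilon(m^2+\nu\lambda_\ell),\tag{10}$$
$$\sum_{j\in B}\Delta_{j\ell}(S)\ge\tfrac12\|z_{\mathcal A_B}\|^2-C\ell_+|\mathcal A_B|/n-\varepsilon(m^2+\nu\lambda_\ell).\tag{11}$$

*Proof.* Fix $S$, $\ell$ and a nonempty $B$. Put $u=8\nu(t+|\ell|)\le8K(d+t)$ and apply Lemma 3. The random bounds below have total failure probability at most $10e^{-u}$. The first three are $\|R^{(a)}\|\le\varrho$ for $a=1,2,3$.

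*The selected coordinates.* Let $Q=\{k\in\mathcal G_B:|Z_k^{(1)}|\ge\zeta_\ell\}$. We claim that
$$|Q|\le8^{-\ell_+}d\nu+u+Cn(\|z_Q\|+\varrho)^2,\qquad\|z_{\mathcal A_B\setminus Q}\|^2\le C(\ell_+|\mathcal A_B|/n+\varrho^2).\tag{12}$$
Both bounds are trivial for $\ell\le0$, because then $Q=\mathcal G_B$.

Let $\ell\ge1$ and $k_0=\lceil8^{-\ell}d\nu+u\rceil$. If $k_0$ coordinates of $W^{(1)}$ have modulus at least $\zeta_\ell/2$, then some signed sum of $k_0$ coordinates is at least $k_0\zeta_\ell/2$. For $A_0\ge40n\sigma^2$, this has probability at most
$$(2e\,8^\ell)^{k_0}\exp\{-k_0\zeta_\ell^2/(8\sigma^2)\}\le e^{-u}.$$
Every $k\in Q$ with $|W_k^{(1)}|<\zeta_\ell/2$ has $|z_k+R_k^{(1)}|\ge\zeta_\ell/2$. This proves the first bound. For the second, apply (F1) to the middle term in
$$\|z_{\mathcal A_B\setminus Q}\|\le\zeta_\ell|\mathcal A_B|^{1/2}+\|W^{(1)}_{\mathcal A_B}\|+\varrho.$$

*The cross product.* With inner products taken over $Q$,
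$$\sum_{j\in B}\Delta_{j\ell}=\langle z+R^{(2)},z+R^{(3)}\rangle+\langle W^{(2)},z+R^{(3)}\rangle+\langle Z^{(2)},W^{(3)}\rangle.$$
Conditioning on streams 1 and 3 bounds the modulus of the second term by $\sigma\sqrt{2u}\,\|(z+R^{(3)})_Q\|$. Conditioning on streams 1 and 2 bounds that of the third by $\sigma\sqrt{2u}\,\|Z_Q^{(2)}\|$. Conditioning on stream 1 and using (F1) gives $\|W_Q^{(2)}\|\le C\sigma\sqrt{|Q|+u}$. Together these yield
$$\Big|\sum_{j\in B}\Delta_{j\ell}-\|z_Q\|^2\Big|\le C\varrho\|z_Q\|+C\varrho^2+C\sqrt{|Q|u}/n.$$

Now use (12) and $8^{-\ell_+}(t+|\ell|)\le4^{-\ell}t$. The right side is at most
$$\tfrac12\|z_Q\|^2+C(\varrho^2+\nu\gamma_\ell/n).$$
For $\varepsilon$ small and then $A$ large,
$$C(\varrho^2+\nu\gamma_\ell/n)\le C\varepsilon^2m^2+CK_0^2\nu\gamma_\ell/n\le\varepsilon(m^2+\nu\lambda_\ell).$$
Since $\|z_{\mathcal A_B}\|^2-\|z_{\mathcal A_B\setminus Q}\|^2\le\|z_Q\|^2\le\|z_B\|^2$, the second bound in (12) now gives (10) and (11).

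*The union bound.* At most $(2J)^\nu$ pairs $(S,B)$ have a given value of $\nu$. The total failure probability is at most
$$10\sum_\ell\sum_{\nu\ge1}(2J)^\nu e^{-8\nu(t+|\ell|)}\le\delta/4.\qquad∎$$

### S.5 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* We work on the events of Lemmas 1, 2 and 4, which hold together with probability at least $1-3\delta/4$. The rest of the argument is deterministic.

Let $\ell^*$ be the smaller of $L$ and the integer in (4), and take $C_0=2A^2$. By (6) and $r_j\ge1$, every $j\in S^*$ satisfies
$$\lambda_{\ell^*}\le\varepsilon\|\beta^*_{\mathcal G_j}\|^2,\qquad C\ell^*r_j/n\le\varepsilon\|\beta^*_{\mathcal G_j}\|^2,\tag{13}$$
where $C$ is the constant in (11).

Fix a level $\ell\le\ell^*$ and write $\lambda=\lambda_\ell$. Define
$$V(S)=\Phi(S)+\lambda|S\setminus S^*|,\qquad\omega=s\lambda\,\mathbb I(\ell<\ell^*).$$
For $B\subseteq S^*$ we have $\lambda|B|\le\varepsilon\|\beta_B^*\|^2+\omega$. In particular, $m^2+\lambda|S\triangle S^*|\le CV+\omega$. For admissible $S$, (10), (11) and (13) therefore give
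$$\lambda|B|\le4\|z_B\|^2+C(\varepsilon V+\omega)\quad\text{if }B\subseteq P_\ell(S),\ |B|\le K/3,\tag{14}$$
$$\|z_{\mathcal A_B}\|^2\le C(\varepsilon\|\beta_B^*\|^2+\varepsilon V+\omega)\quad\text{if }B\subseteq S^*\setminus P_\ell(S).\tag{15}$$

Call $S$ *good* if $V(S)\le C_4s\lambda$. The constant $C_4$ is fixed in Step 3 and does not depend on $K_0$ or $A$. For $K_0$ large, Proposition 1 and (6) show that good sets are admissible.

*Step 1: a forward step.* Let $S$ be good and put $B=P_\ell(S)\setminus S$. By (14) and part 2 of Proposition 1, every $B'\subseteq B$ with $|B'|\le K/3$ satisfies
$$\lambda|B'|\le C(V+\omega)\le C(C_4+1)s\lambda.$$
For $K_0$ large this excludes $|B'|=K/3$. Hence $|B|<K/3$, and the bound applies to $B$ itself.

Apply (15) to $S^*\setminus(S\cup B)$ and subtract the result from part 3 of Proposition 1. This gives $\|z_B\|^2\ge c\Phi-C(\varepsilon V+\omega)$. Hence, for a constant $C_1\ge1$,
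$$\Phi(S\cup B)\le(1-c)\Phi+C(\varepsilon V+\omega),\qquad V(S\cup B)+\omega\le C_1(V+\omega).\tag{16}$$

*Step 2: a backward step.* Let $S$ be good and put $S^-=S\cap P_\ell(S)$. By (14) and part 1 of Proposition 1,
$$\lambda|S^-\setminus S^*|\le C(\Phi+\varepsilon V+\omega).$$
Let $B=(S\cap S^*)\setminus S^-$ be the set of deleted active groups. Then $\|\beta_B^*\|^2\le2\|z_{\mathcal A_B}\|^2+2M^2\Phi$. For small $\varepsilon$, (15) gives $\|\beta_B^*\|^2\le C(\Phi+\varepsilon V+\omega)$. Since $\Phi(S^-)\le M^2(m^2+\|\beta_B^*\|^2)$, we conclude that
$$V(S^-)\le C(\Phi+\varepsilon V+\omega).\tag{17}$$

*Step 3: a sweep.* Suppose that a sweep starts with potential $V$ and that each of its steps is applied to a good set. By (16) and (17), its final potential satisfies
$$V'\le C(1-c)^NV+C\varepsilon C_1^N(V+\omega)+C\omega.$$
Choose $N$, and then $\varepsilon$, so that
$$V'\le V/4+C_2\omega.\tag{18}$$

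By Lemma 2 and (6), there is $C_3\ge4C_2$ such that $V(S^0)\le C_3s\lambda_{-L}$ at the first level. Put $C_4=C_1^N(C_3+1)$. If a sweep starts with $V\le C_3s\lambda$, then (16) shows inductively that each step is applied to a good set. By (18), the sweep ends with $V'\le C_3s\lambda/2$. Moving to the next level at most doubles $V/\lambda$, by (6). Therefore every sweep at a level $\ell\le\ell^*$ starts with $V\le C_3s\lambda$.

*Step 4: the level $\ell^*$.* Suppose that the algorithm reaches this level. Here $\omega=0$, so after $\lceil\log_2K\rceil$ sweeps
$$V\le C_3s\lambda/K^2<\lambda/M^2.$$
Thus $S\setminus S^*$ is empty and $m^2<\lambda$. By (13), $S=S^*$.

At $S^*$ we have $z=\theta^*$ and $m=0$. For $j\notin S^*$, (10) gives $\Delta_{j\ell'}\le\varepsilon\lambda_{\ell'}$ at every level $\ell'$. For $j\in S^*$, (11) and (13) give $\Delta_{j\ell^*}>\lambda_{\ell^*}$. The algorithm therefore stops and returns $S^*$.

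*Step 5: an earlier stop.* Suppose that the algorithm stops at a level $\ell<\ell^*$ with the set $S$. This set is admissible by Step 3. Put $F=S\setminus S^*$.

No group in $S^*\setminus S$ passes at level $\ell^*$. Inequality (15) at that level and part 3 of Proposition 1 give $c\Phi\le C\varepsilon(\Phi+\lambda_{\ell^*}|F|)$. Hence
$$\Phi\le C\varepsilon\lambda_{\ell^*}|F|.$$
By (13), $|S^*\setminus S|\le m^2/\lambda_{\ell^*}\le|F|$. By (6), $\Phi\le C\varepsilon\lambda_\ell|F|$. Every group in $F$ passes at level $\ell$, so (10) gives
$$\lambda_\ell|F|\le2M^2\Phi+\varepsilon(m^2+3\lambda_\ell|F|)\le C\varepsilon\lambda_\ell|F|.$$
For small $\varepsilon$ this forces $F=\varnothing$. Then $\Phi=0$, and $S=S^*$.

It remains to show that (5) implies (4). Put $x=\sqrt{dt}/r$ and $\ell=\lfloor\log_2(1+x)\rfloor$. Then
$$2^{-\ell}\sqrt{dt}+\ell r\le\frac{2rx}{1+x}+r\log_2(1+x)\le4r\log(1+x).\qquad∎$$

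*Proof of Theorem 3.* Since $\|\beta^*_{\mathcal G_j}\|^2\ge r_j\beta_{\min}^2$, the assumptions give $n\|\beta^*_{\mathcal G_j}\|^2\ge C_0'(t+r_j\Gamma)/2$ for $j\in S^*$. Also $L\le3\log(2d)$. For $C_0'$ large, (4) holds with $\ell=L$. Thus $\hat S=S^*$ on the events used for Theorem 1.

Apply Lemma 3 with $S=B=S^*$ and $u=\log(8/\delta)$, and take a union bound over the at most $sd$ coordinates of $W^{(1)}$. Except with further probability $\delta/4$,
$$n\max_{k\in\mathcal G_{S^*}}|Z_k^{(1)}(S^*)-\beta_k^*|^2\le CK_0^2\Gamma\le A\Gamma.$$
If $C_0'>4A$, thresholding returns exactly $\mathcal A^*$. ∎

### S.6 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Give each of the first $s-1$ groups one known coefficient equal to $\vartheta$. Subtract their contribution and the known error mean from the response. The last active group $j$ is one of $J'=J-s+1\ge J/2$ candidates. Since $J\ge32$, we have $\frac15\log J\le\frac14\log J'$.

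Inside group $j$, choose $r$ disjoint blocks of size $b=\lfloor d/r\rfloor\ge d/(2r)$. Let $v\in\mathbb R^d$ have one entry $\pm1$ in each block, with independent uniform positions and signs. Put $\beta^*_{\mathcal G_j}=\kappa v/\sqrt{nM}$, and let $\mathbb P_j$ be the resulting mixture law of the response.

Let $X_j$ be the design matrix of group $j$. By (A3), $U=X_j/\sqrt{nM}$ has norm at most one. With $G$ an independent standard normal vector, the map
$$w\mapsto Uw+(I-UU^{\mathrm T})^{1/2}G$$
sends $N(\kappa v,I_d)$ to $N(\kappa Uv,I_n)$ and $N(0,I_d)$ to $N(0,I_n)$. By data processing, it suffices to bound the divergence in $\mathbb R^d$. Convexity gives the bound $r\kappa^2/2$. Also, each block has chi-square divergence $(\cosh\kappa^2-1)/b$, and $\cosh x-1\le(e^x-1)^2/2$ for $x\ge0$. Therefore
$$\mathrm{KL}\{\mathbb P_j,N(0,I_n)\}\le\min\big\{r\kappa^2/2,\ r^2(e^{\kappa^2}-1)^2/d\big\}.$$

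Choose
$$\kappa^2=\tfrac25\max\big\{r^{-1}\log J,\ \log(1+\sqrt{d\log J}/r)\big\}.$$
Since $(1+x)^{2/5}-1\le2x/5$, the divergence is at most $\frac15\log J$ in either case. Moreover,
$$n\|\beta^*_{\mathcal G_j}\|^2=r\kappa^2/M\ge\psi(r,\log J)/(5M).$$
The theorem follows from (F4). ∎

*Proof of Theorem 4.* In the first case, use the same $J'$ candidate groups, each with a single coefficient equal to $\vartheta$. The divergences are at most $nM\vartheta^2/2\le\frac1{10}\log J$, so (F4) applies.

In the second case, put $\vartheta$ on the first coordinate of each of $s$ fixed groups. Put $\mu$ on one of their other $s(d-1)$ coordinates. The divergence from the model without this last coefficient is at most $nM\mu^2/2\le\frac14\log\{s(d-1)\}$, so (F4) applies again. ∎

### S.7 The example in Remark 2

Lv and Wang minimize the smoothed loss $\tilde{\mathcal L}$ over each candidate model $S$. They then compare models by
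$$\mathrm{GBIC}=\log\mathcal L_n+|\mathcal G_S|\log J\log\log n/n,$$
where $\mathcal L_n$ is the average check loss of the fit.

Let $n=2^{20k}$ with $k\to\infty$, and take $d=n^{3/5}$ and $J=s_{\max}=n^{1/20}$. Index the rows by $\mathbb F_2^{20k}$. As groups of columns, take $J$ distinct nontrivial cosets of a subgroup of $d$ Walsh characters. The columns have entries $\pm1$ and are orthogonal to each other and to the intercept.

Use standard normal errors, $\tau=1/2$, and the Gaussian kernel with bandwidth $h=n^{-1/4}$. Let $\alpha^*=0$ and $S^0=S^*=\{1,2\}$. Set every coefficient in these two groups equal to $\vartheta/\sqrt d$, with $\vartheta=n^{-3/20}$. Substitution verifies (C1)–(C8).

The sum of the columns in a group equals $\pm d$ on $n/d$ rows and vanishes elsewhere. Hence
$$n^{-1}\sum_i|x_i^{\mathrm T}\theta^*|\le2\vartheta/\sqrt d=o(d/n).$$
The smoothed loss dominates the check loss and is 1-Lipschitz in each residual. Also $\tilde{\mathcal L}(\theta^*)-\mathcal L_n(\theta^*)$ is nonnegative, with mean $O(h^2)=o(d/n)$. Thus every one-group fit has check loss at most
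$$\tilde{\mathcal L}(0)\le\mathcal L_n(\theta^*)+o_P(d/n).$$

On the other hand, every linear predictor supported on $\bar S^*$ is constant on each of at most $4d$ fixed cells of equal size $n'$. Within a cell, convexity shows that shifting the errors by a constant reduces their total check loss by at most
$$|\mathrm{median}(\epsilon_i)|\cdot\Big|\sum_i\mathrm{sign}(\epsilon_i)\Big|.$$
The two factors have second moments $O(1/n')$ and $n'$, so their product has bounded mean. The fit on $S^*$ therefore has check loss at least $\mathcal L_n(\theta^*)-O_P(d/n)$.

The quantity $\mathcal L_n(\theta^*)$ tends to a positive constant, and a second group adds $d\log J\log\log n/n$ to the penalty. With probability tending to one, GBIC prefers every one-group fit to the fit on $S^*$. ∎

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

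Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* 51.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

Ciuperca, G. (2019). Adaptive group LASSO selection in quantile models. *Statist. Papers* 60.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Friedlander, M. P. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* 34.

Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2018). A constructive approach to $L_0$ penalized regression. *J. Mach. Learn. Res.* 19.

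Kato, K. (2011). Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458.

Kou, H., Gu, Y., Lian, Y., Zhang, R. and Fan, J. (2026). Adaptive sparse group Lasso penalized quantile regression via dual ADMM. arXiv:2604.12694.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.

Lv, J. and Wang, A. (2026). Sparse-group convoluted smoothed quantile regression in high dimension. arXiv:2610.18232.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group Lasso. *J. Comput. Graph. Statist.* 22.

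Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Stat. Soc. B* 84.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.
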